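\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Op}{\mathcal{C}}
\newcommand{\ls}{\log^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\midd}{mid}

\begin{document}

\title{Learn to Bid under Delayed Feedback:\\ The Minimax Regret of Lipschitz Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Lipschitz contextual bandits whose rewards arrive up to $W$ rounds late, a model for the bidding of a price-maker wind power producer. For horizon $T$ and zooming dimension $d$, Singhal et al.\ bounded the regret by $O(T^{(d+1)/(d+2)}\log T+WT^{(d-1)/(d+2)})$. We determine the minimax expected regret up to constant factors, for all $T$ and $W$. It equals $T^{(d+1)/(d+2)}$ plus a delay cost governed by the dimension $p$ of the contexts. This cost is $W\log(eT/W)$ for $p=1$ and $(LW)^{1/p}T^{1-1/p}$ for $p\ge2$, where $L$ is an explicit factor between $1$ and $1+\ls T$. A single algorithm attains the rate without knowing $W$, $p$ or $d$. A matching lower bound shows that even the iterated logarithm is necessary.
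\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{} wind power producer (WPP) sells its energy a day before it knows how much it will generate. If the producer is large, its bids also move the prices at which it trades. Singhal, Fochesato, Aolaritei and D\"orfler~\cite{singhal} cast this task as a Lipschitz contextual multi-armed bandit (CMAB), with forecasts as contexts and revenues as rewards. Because the auctions of one day are settled together, the rewards arrive in batches of size $W$. Their Theorem~1 bounds the regret over $T$ auctions by
\begin{equation}\label{eq:source}
R(T)=O\Bigl(T^{\frac{d+1}{d+2}}\log T+W\,T^{\frac{d-1}{d+2}}\Bigr),
\end{equation}
where $d$ is the zooming dimension of the bid-context space. The second term charges a full delay to every region that the algorithm explores. They give no lower bound.

Without delay, the exponent $(d+1)/(d+2)$ is optimal. It is attained, up to logarithmic factors, by zooming~\cite{ksu} and contextual zooming~\cite{slivkins}. A uniform grid avoids the logarithm when $d$ is the ambient dimension~\cite{bsy}, and finer instance-dependent bounds are known in the absence of contexts~\cite{potfer}.

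Delay has recently been studied for Lipschitz bandits without contexts. For random delays, phased elimination pays an additive quantile of the delay distribution~\cite{lkl}. For arbitrary delays with sum $D$, it pays $O(\sqrt{D\log D})$~\cite{lch}. With independent and identically distributed (i.i.d.) contexts and finitely many actions, delay is again additive~\cite{dudik}, and batches chosen by the learner are treated in~\cite{jiangma}.

Weather and price forecasts are not i.i.d., however. A whole day can fall in a part of the context space that the producer has never seen. For arbitrary contexts, $K$ actions and a finite policy class $\Pi$, the optimal regret is of order $\sqrt{(KT+D)\log|\Pi|}$~\cite{levy}. On a discretized Lipschitz problem this gives a larger delay cost than a re-optimized form of~\eqref{eq:source}, which is the best earlier guarantee we know for this model; see Section~\ref{sec:compare}.

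Two results from other settings anticipate the shape of our answer. Learning a noiseless Lipschitz function on $[0,1]^p$ from $N$ adversarial queries costs $O(\log N)$ for $p=1$ and $O(N^{1-1/p})$ for $p>1$~\cite{mao}. Finding the best of $K$ arms with the optimal number of samples takes $\Theta(\ls K)$ rounds of adaptivity~\cite{agarwal,jin}, where $\ls$ is the iterated logarithm.

\smallskip
\noindent\textbf{Contributions.} We settle how the regret depends on the delay.
\begin{itemize}
\item We give an algorithm whose delay cost is governed by the context dimension $p\le d$ (Theorem~\ref{thm:upper}). For $1<p<d$, it keeps the delay-free rate up to delays of order $T^{1-p/(d+2)}/\ls T$. This is polynomially more than the $T^{2/(d+2)}$ allowed by~\eqref{eq:source}. The algorithm does not know $W$, $p$ or $d$.
\item We prove a lower bound that matches up to a constant factor, for every $T$ and $W$, every context cube $[0,1]^p$ and every possible zooming dimension (Theorem~\ref{thm:lower}). At the critical delay, the minimax regret contains the factor $(\ls T)^{1/p}$.
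\item We show that the same algorithm pays only $O(W)$ for delay under i.i.d.\ contexts, and that a variant has a high-probability guarantee under adaptively chosen contexts (Proposition~\ref{prop:variants}).
\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:market} recalls the market model and Section~\ref{sec:setting} states the learning problem. Section~\ref{sec:algorithm} presents the algorithm and the regret bounds, Section~\ref{sec:compare} compares them with earlier bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Price-maker bidding in short-term power markets}\label{sec:market}
We summarize the model of~\cite{singhal}. For each delivery hour, the WPP sees a vector $x$ of forecasts and submits a day-ahead bid with parameters $y$. The day-ahead market returns a price $\lambda^S$ and a scheduled volume $g^S$. Once the generation $g$ is realized, the imbalance is settled at a real-time price $\lambda^I$. The revenue is
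\[
\pi=\lambda^Sg^S+\lambda^I(g-g^S).
\]
For a price-maker, both prices and the schedule depend on $y$. They also depend on quantities that the WPP does not observe, such as competing bids. The revenue is therefore modeled as a draw from an unknown distribution $\mathbb{Q}(y,x)$. Our results use only this description.

\section{Problem setting}\label{sec:setting}
Bids lie in $\Y\subset[0,1]^q$ and contexts in $\X\subset[0,1]^m$, and we put $n=m+q$. In round $t=1,\dots,T$, the bidder sees $x_t\in\X$ and chooses any $y_t\in\Y$. Given the past, a reward $\pi_t\in[0,1]$ is drawn from $\mathbb{Q}(y_t,x_t)$, whose mean is $\mu(y_t,x_t)$. The pair $(t,\pi_t)$ is delivered before round $t+W$, where $1\le W\le T$. This covers the batched feedback of~\cite{singhal}, in which the rewards of each group of $W$ consecutive rounds arrive at the end of the group. The contexts, as in~\cite{slivkins}, and the delivery times are arbitrary but fixed in advance.

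With $\mu^\star(x)=\max_{y\in\Y}\mu(y,x)$ and $\Delta(y,x)=\mu^\star(x)-\mu(y,x)$, the regret is
\[
R(T)=\sum_{t=1}^T\Delta(y_t,x_t).
\]
Distances are measured in the maximum norm $\|\cdot\|$.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
For all $y,y'\in\Y$ and $x,x'\in\X$, we have $|\mu(y,x)-\mu(y',x')|\le\|(y,x)-(y',x')\|$.
\end{assumption}
\begin{assumption}[Compactness]\label{ass:compact}
The sets $\X$ and $\Y$ are nonempty and compact.
\end{assumption}

Let $N_r(S)$ be the largest number of points of $S$ at pairwise distances at least $r$. An instance has \emph{context dimension} $p$ and \emph{zooming dimension} $d$, with multiplier $c$, if $0\le p\le d\le n$ and
\begin{equation}\label{eq:dims}
N_r(\X)\le c\,r^{-p},\qquad N_r(\{\Delta\le10r\})\le c\,r^{-d}\qquad\text{for all }r\in(0,1].
\end{equation}
The second condition is the one used in~\cite{singhal}. The first adds no restriction. Pairing each context with an optimal bid shows that it holds with $p=d$, and it also holds with $p=m$ when $c\ge2^m$. Other norms and known Lipschitz constants are handled by rescaling the rewards, which changes only constants.\footnote{The assumptions in~\cite{singhal} are phrased for a subset of $\Y\times\X$ with an abstract metric. The protocol and the oracle there allow every bid at every context, and the algorithm uses the Euclidean norm on $\mathbb{R}^n$. This is the setting we treat.}

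The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on $m,q,p,d,c$. We set $\ls v=0$ for $0\le v\le1$ and $\ls v=1+\ls(\log_2v)$ for $v>1$.

\section{Online bidding algorithm}\label{sec:algorithm}
Our algorithm builds on three known ideas. Surviving actions are passed down a tree of context cells, as in~\cite{perchet}, while the actions are refined dyadically, as in~\cite{blin,lkl}. Within a cell, sample sizes grow like a tower of exponentials, as in~\cite{agarwal,jin}. Confidence levels decrease with the effort already spent, in the spirit of MOSS~\cite{moss}.

\subsection{Algorithm description}
The main idea is to wait for feedback once for all the bids being tested in a context cell, and to submit a proven bid in the meantime.

Let $r_j=2^{-j}$ for $j\ge0$, and take the nested partitions of the unit cubes into dyadic cubes of side $r_j$. Their nonempty intersections with $\X$ and $\Y$ are the \emph{context cells} and \emph{bid cells} of level $j$ and scale $r_j$. Cells of different levels count as distinct. To \emph{play} a bid cell $a$ is to submit a fixed bid $y_a\in a$.

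Put $k=2n+4$. A context cell of scale $r$ \emph{tests} a set $S$ of bid cells at \emph{strength} $v$ as follows. It requests $kv/r^2$ fresh plays of every $a\in S$, waits until all these rewards have arrived, and computes the average reward of each $a$.

Each context cell runs at most one tournament (Algorithm~\ref{alg:tournament}). The inputs are a set $A$ of candidate bid cells of the same level and an integer $u\ge1$. The outputs are a leader $b$ and a set $A^+$ of survivors. The contexts in a cell can change from one test to the next, so every test has a bias of order $r$. To keep these biases from accumulating in the leader, we draw one representative after each test and compare the representatives in a final test.

\begin{algorithm}[ht]
\caption{Tournament at scale $r$ with inputs $(A,u)$}\label{alg:tournament}
\begin{algorithmic}[1]
\State $K\gets|A|$; \ $S_0\gets A$; \ $u_0\gets u$ and $u_{i+1}\gets2^{u_i}$; \ $I\gets\min\{i\ge1:u_i^2\ge K\}$
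\For{$i=0,\dots,I-1$}
\State Test $S_i$ at strength $u_i$, obtaining averages $\hat\mu_i$
\State $S_{i+1}\gets$ the $\lceil K/u_{i+1}^2\rceil$ elements of $S_i$ with the largest $\hat\mu_i$
\State Draw $z_{i+1}$ uniformly from $S_{i+1}$
\EndFor
\State Test $F=\{z_1,\dots,z_I\}$ at strength $u+I$, obtaining averages $\hat\mu_F$
\State $b\gets\arg\max_{z\in F}\hat\mu_F(z)$; \ $A^+\gets\{b\}\cup\{a\in A:\hat\mu_0(a)\ge\hat\mu_F(b)-5r\}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} coordinates the tournaments. A context cell is \emph{finished} once its tournament has ended. A counter $Z$ records the exploration committed so far. It decides whether a new cell is opened and sets the input $u$ of that cell, and in this way it replaces knowledge of $d$. A refused cell is never opened. Ties are broken by a fixed order.

\begin{algorithm}[ht]
\caption{Contextual tournaments for delayed feedback}\label{alg:main}
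\begin{algorithmic}[1]
\State \textbf{Input}: $\X$, $\Y$, $T$. \quad\textbf{Initialize}: $Z\gets0$
\For{$t=1,\dots,T$}
\State Advance every tournament whose current test has received all its rewards
\State Observe $x_t$. Let $C$ be the coarsest unfinished cell containing $x_t$, and $r$ its scale
\If{$C$ is reached for the first time}
\State $A_C\gets$ the children of the survivors of the parent of $C$ \ ($A_C\gets\{\Y\}$ at the root)
\If{$Z+|A_C|/r\le rT$} \ (\textbf{Opening rule})
\State $Z\gets Z+|A_C|/r$; \ $u_C\gets1+\lfloor\log_2(rT/Z)\rfloor$
\State \emph{Open} $C$: start Algorithm~\ref{alg:tournament} with inputs $(A_C,u_C)$
\Else
\State \emph{Refuse} $C$
\EndIf
\EndIf
\If{$C$ has a request that has not been played}
\State Play it \ (\textbf{Exploration round})
\Else
\State Play the leader of the parent of $C$, or any bid at the root \ (\textbf{Fallback round})
\EndIf
\EndFor
\end{algorithmic}
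\end{algorithm}

\subsection{Regret analysis}
Define the critical delay $W_0$ and the factor $L$ by
\[
W_0=T^{1-\frac{p}{d+2}},\qquad
L=\begin{cases}1,&d=p,\\ 1+\ls T-\ls(W/W_0),&d>p.\end{cases}
\]
Since $W/W_0\le T$, we have $1\le L\le1+\ls T$. The cost of delay is
\[
\Psi(T,W)=\begin{cases}
W,&p<1,\\
W\log(eT/W),&p=1,\\
(LW)^{1/p}\,T^{1-1/p},&p>1.
\end{cases}
\]

\begin{theorem}[Regret bound]\label{thm:upper}
Under Assumptions~\ref{ass:lip} and~\ref{ass:compact}, for every $(p,d,c)$ satisfying~\eqref{eq:dims} and all $1\le W\le T$, Algorithm~\ref{alg:main} achieves
\[
\E R(T)\lesssim T^{\frac{d+1}{d+2}}+\Psi(T,W).
\]
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $p,q\ge1$ be integers, $\X=[0,1]^p$, $\Y=[0,1]^q$, and let $d\in[p,p+q]$ be real. There is a multiplier $c=c(p,q,d)$ with the following property. For all $1\le W\le T$ and every algorithm, some instance with Bernoulli rewards and batches of size $W$ satisfies Assumption~\ref{ass:lip}, condition~\eqref{eq:dims} and
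\[
\E R(T)\gtrsim T^{\frac{d+1}{d+2}}+\Psi(T,W).
\]
This holds even if the algorithm knows $W$, $d$, $c$ and the whole context sequence.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. For $2\le p<d$, the two theorems give the following picture.
\begin{itemize}
\item The delay-free rate $T^{(d+1)/(d+2)}$ is attainable if and only if $W=O(W_0/\ls T)$.
\item For $W\asymp W_0$, the minimax regret is of order $T^{(d+1)/(d+2)}(\ls T)^{1/p}$.
\item For $W\ge W_0\log T$, we have $L=O(1)$ and the minimax regret is of order $W^{1/p}T^{1-1/p}$.
\end{itemize}
Thus the natural guess $T^{(d+1)/(d+2)}+W^{1/p}T^{1-1/p}$ is too small by an unbounded factor. Near $W_0$, a bounded number of batches in a cell would hold enough samples to locate a good bid sequentially. Locating it with batched feedback takes of order $\ls T$ batches.

The next result, proved in Appendix~\ref{app:variants}, covers two other ways in which contexts may arise.

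\begin{proposition}[Other context models]\label{prop:variants}
Let Assumptions~\ref{ass:lip} and~\ref{ass:compact} and condition~\eqref{eq:dims} hold.
\begin{enumerate}
\item[(a)] If the contexts are i.i.d., Algorithm~\ref{alg:main} achieves $\E R(T)\lesssim T^{(d+1)/(d+2)}+W$.
\item[(b)] Let $\delta\in(0,1)$, and modify Algorithm~\ref{alg:main} to open every cell it reaches, with $u_C=u:=\lceil\log(2T/\delta)\rceil$. Even if each context is chosen as a function of the past, with probability at least $1-\delta$,
\[
R(T)\lesssim T^{\frac{d+1}{d+2}}u^{\frac1{d+2}}+\Psi_1(T,W),
\]
where $\Psi_1$ is $\Psi$ with $L$ replaced by $1$.
\end{enumerate}
\end{proposition}

\section{Comparison with benchmark bounds}\label{sec:compare}
\textbf{Delayed contextual zooming}: The derivation of~\eqref{eq:source} sums a geometric series of ratio $2^{d-1}$, so it requires $d>1$. Indeed, Theorem~\ref{thm:lower} with $p=d=1$ and $W\asymp T^{3/4}$ shows that~\eqref{eq:source} cannot hold at $d=1$. For $d>1$, one can let the cutoff radius in the proof of~\cite{singhal} depend on $W$, which sharpens~\eqref{eq:source} to
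\begin{equation}\label{eq:reopt}
O\Bigl(T^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}}+W^{1/d}\,T^{1-1/d}\Bigr).
\end{equation}
Theorem~\ref{thm:upper} is never worse than~\eqref{eq:reopt}, because $p=d$ is always admissible. If $p<d$ and $W\asymp T^\beta$ with $2/(d+2)<\beta<1$, it is better by a power of $T$.

\textbf{Exponential weights on a grid}: Take the cubes of Theorem~\ref{thm:lower} and a grid of scale $r$. There are $K\asymp r^{-q}$ bids, the logarithm of the number of policies is $\tilde O(r^{-p})$, and $D\le WT$. Adding the discretization error $O(rT)$ to the bound of~\cite{levy} and optimizing $r$ gives the delay cost $\tilde O(W^{1/(p+2)}T^{(p+1)/(p+2)})$, on top of the delay-free rate for dimension $p+q$.

\textbf{The wind power example}: The case study in~\cite{singhal} has three context features and one bid parameter, so $p=3$ and $d\le4$. Table~\ref{tab:compare} lists the bounds for $d=4$. This is a comparison of rates. We have not optimized constants or run market simulations.

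\begin{table}[ht]
\caption{Bounds for $p=3$, $q=1$ and $d=4$. Logarithmic factors are omitted in the first three rows.}\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
&Delay cost&Largest $W$ with rate $T^{5/6}$&Regret at $W\asymp\sqrt T$\\\hline
Theorem 1 of~\cite{singhal}&$WT^{1/2}$&$T^{1/3}$&$T$\\
\cite{levy} on a grid&$W^{1/5}T^{4/5}$&$T^{1/6}$&$T^{9/10}$\\
Re-optimized bound~\eqref{eq:reopt}&$W^{1/4}T^{3/4}$&$T^{1/3}$&$T^{7/8}$\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} (tight)&$(LW)^{1/3}T^{2/3}$&$T^{1/2}/\ls T$&$T^{5/6}(\ls T)^{1/3}$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We determined, up to constant factors, the minimax expected regret of Lipschitz contextual bandits with bounded delay. For a price-maker WPP, the result separates two design choices. A richer bid format makes the statistical problem harder but leaves the exponents of the delay cost unchanged. Additional context features affect both.

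Several questions remain. Our constants grow quickly with the ambient dimension. We have not treated feasible bid sets that vary with the context. For adaptively chosen contexts, Proposition~\ref{prop:variants}(b) matches Theorem~\ref{thm:lower} only up to a factor $(\log T)^{1/(d+2)}$.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Throughout the appendices $\rho=T^{-1/(d+2)}$, so that $\rho T=T^{(d+1)/(d+2)}$ and $W_0=\rho^pT$. The function $\ls$ is nondecreasing, and for $v,v'>0$,
\begin{equation}\label{eq:logstar}
\ls v\le v,\qquad \ls2^v=1+\ls v,\qquad \ls(vv')\le1+\max\{\ls v,\ls v'\}.
\end{equation}
The last inequality follows from $v^2\le2^v$ for $v\notin(2,4)$ and a direct check on $(2,4)$. By iterating it, constant factors and fixed positive powers change $\ls$ by $O(1)$.

The \emph{history} consists of all bids, random draws and generated rewards so far, whether delivered or not. For the analysis, each tournament that is unfinished at time $T$ is completed in fictitious extra rounds, at a fixed context of its cell. No cell is opened in those rounds.

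\subsection{One tournament}
Consider one average in a test of strength $v\ge1$ at scale $r$. Let $\eta$ be the mean of $\pi_t-\mu(y_t,x_t)$ over its $kv/r^2$ plays, and call $\eps=(|\eta|-r)_+$ its \emph{excess}. Given the history at the start of the test, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\Pb(|\eta|>s)\le2\exp(-2kvs^2/r^2),\qquad s>0.
\end{equation}
Hence, under the same conditioning,
\begin{equation}\label{eq:excess}
\E\eps^k\le2e^{-2kv}\int_0^\infty ks^{k-1}e^{-4kvs/r}\,ds
=2e^{-2kv}\,k!\Bigl(\frac r{4kv}\Bigr)^k\le(re^{-2v})^k.
\end{equation}
We write $\eps_i(a)$ and $\eps_F(a)$ for the excesses of $\hat\mu_i(a)$ and $\hat\mu_F(a)$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. For a bid cell $a$ and a set $S$ of bid cells, put
\[
\Delta_x(a)=\inf_{y\in a}\Delta(y,x),\qquad\Delta_x(S)=\min_{a\in S}\Delta_x(a).
\]

\begin{lemma}\label{lem:one}
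Condition on the history at which a cell $C$ of scale $r$ is opened with inputs $(A,u)$, and fix $x\in C$. There is a random variable $G=G_C(x)$, equal to a sum of excesses of this tournament, such that:
\begin{enumerate}
\item[(i)] $\|G\|_k\le4r3^{-u}$.
\item[(ii)] $\Delta_x(b)\le\Delta_x(A)+8r+2G$ and $\Delta_x(A^+)\le\Delta_x(A)+10G$.
\item[(iii)] Every $a\in A^+$ satisfies $\Delta_x(a)\le\Delta_x(A)+13r+2G+\eps_0(a)$.
\item[(iv)] $I\le1+(\ls K-\ls u)_+$ and $I^3\le2K$.
\item[(v)] The tournament requests $O(uK/r^2)$ plays. Their expected total regret is $O\bigl(ur^{-2}\sum_{a\in A}(r+\Delta_x(a))\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(a)=\mu^\star(x)-\Delta_x(a)$, let $a^*$ maximize $f$ over $A$, and put $f^*=f(a^*)$. A play of $a$ at any context of $C$ has mean within $r$ of $f(a)$. So in every test,
\begin{equation}\label{eq:bias}
|\hat\mu(a)-f(a)|\le2r+\eps(a).
\end{equation}
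With the convention $\eps_i(a^*)=0$ if $a^*\notin S_i$, define
\[
G=\sum_{i=0}^{I-1}\bigl(\eps_i(a^*)+\eps_i(z_{i+1})\bigr)+\sum_{z\in F}\eps_F(z).
\]

(i) The sizes $|S_i|$ are determined by $(K,u)$, and $|S_i|/|S_{i+1}|\le u_{i+1}^2=4^{u_i}$. Since $z_{i+1}$ is uniform on $S_{i+1}\subset S_i$, inequality~\eqref{eq:excess} gives
\[
\E\,\eps_i(z_{i+1})^k\le\frac1{|S_{i+1}|}\,\E\sum_{a\in S_i}\eps_i(a)^k\le4^{u_i}(re^{-2u_i})^k\le(r3^{-u_i})^k.
\]
Here we used $k\ge2$ and $2e^{-2}<1/3$. Since $u_i\ge u+i$, Minkowski's inequality and~\eqref{eq:excess} yield
\[
\|G\|_k\le2r\sum_{i\ge0}3^{-u-i}+Ir3^{-u-I}\le4r3^{-u}.
\]

(ii) We have $|S_I|=1$. So either $z_I=a^*$, or $a^*\in S_i\setminus S_{i+1}$ for some $i<I$. In the second case $\hat\mu_i(z_{i+1})\ge\hat\mu_i(a^*)$, and~\eqref{eq:bias} gives $f(z_{i+1})\ge f^*-4r-\eps_i(a^*)-\eps_i(z_{i+1})$. In both cases, applying~\eqref{eq:bias} to this representative in the final test gives
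\begin{equation}\label{eq:leader}
\hat\mu_F(b)\ge f^*-6r-G.
\end{equation}
Hence $f(b)\ge f^*-8r-2G$, which is the first claim. The second is clear if $a^*\in A^+$. Otherwise,
\[
f^*-2r-\eps_0(a^*)\le\hat\mu_0(a^*)<\hat\mu_F(b)-5r\le f^*-3r+\eps_F(b).
\]
Thus $G>r$. The second claim now follows from the first, because $b\in A^+$.

(iii) For $a=b$, use (ii). Any other $a\in A^+$ has $\hat\mu_0(a)\ge f^*-11r-G$ by~\eqref{eq:leader}, and we apply~\eqref{eq:bias}.

(iv) Both claims are clear for $I=1$. For $I\ge2$ we have $u_{I-1}^2<K$. Since $\ls u_{I-1}=I-1+\ls u$, the first claim follows. Since $u_i\ge2^i$, we also get $I^3\le2\cdot4^{I-1}\le2K$.

(v) For $1\le i<I$ we have $|S_i|\le2K/u_i^2$. Therefore
\[
|S_i|u_i\le2^{1-i}Ku\quad(0\le i<I),\qquad |F|(u+I)\le2uI^2.
\]
Together with (iv), this bounds the number of plays.

The function $\mu^\star$ is $1$-Lipschitz, so a play of $a$ in $C$ has regret at most $\Delta_x(a)+2r$. Let $\bar\Delta_i$ be the mean of $\Delta_x$ over $S_i$. The mean of $\hat\mu_i$ over $S_{i+1}$ is at least its mean over $S_i$. The means of $\eps_i$ over these two sets each have expectation at most $r/3$, by~\eqref{eq:excess} and the proof of (i). Thus~\eqref{eq:bias} gives $\E\bar\Delta_{i+1}\le\E\bar\Delta_i+5r$. Moreover $\E\Delta_x(z_i)=\E\bar\Delta_i$. The expected regret is therefore at most
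\[
\frac k{r^2}\Bigl[\sum_{i<I}2^{1-i}Ku\bigl(\bar\Delta_0+(5i+2)r\bigr)+2uI^2\bigl(\bar\Delta_0+7Ir\bigr)\Bigr]\lesssim\frac{uK}{r^2}(\bar\Delta_0+r).\qedhere
\]
\end{proof}

\subsection{Counting the candidates}
For $x\in\X$, let $C_0\supset C_1\supset\cdots$ be the cells containing $x$. Put $G_i(x)=G_{C_i}(x)$ if $C_i$ is opened, and $G_i(x)=0$ otherwise. The candidates of a cell cover the same bids as the survivors of its parent, and $\Delta_x(A_{C_0})=0$. By Lemma~\ref{lem:one}(ii), whenever $C_j$ is reached,
\begin{equation}\label{eq:chain}
\Delta_x(A_{C_j})\le10\sum_{i<j}G_i(x).
\end{equation}

Fix a point $x_C$ in each context cell $C$. For $C$ and a bid cell $a$, both of level $j$, define the deterministic weight $w_C(a)=1+\Delta_{x_C}(a)/r_j$. For every integer $l\ge1$,
\begin{equation}\label{eq:count}
\#\{(a,C)\text{ of level }j:\ w_C(a)<2^l\}\lesssim2^{ln}r_j^{-d}.
\end{equation}
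To see this, let $s=\min\{1,2^lr_j\}$. Each such set $a\times C$ meets $\{\Delta\le10s\}$. By~\eqref{eq:dims}, the latter set is covered by at most $cs^{-d}\le cr_j^{-d}$ balls of radius $s$. Each ball meets $O(2^{ln})$ dyadic cubes of level $j$.

Let $\Op_j$ be the set of opened cells of level $j$, and put $\gamma=n+3$.

\begin{lemma}\label{lem:count}
For every $j\ge0$, we have $\ \E\sum_{C\in\Op_j}\sum_{a\in A_C}w_C(a)^\gamma\lesssim r_j^{-d}$.
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. Fix a pair $(a,C)$ of level $j\ge1$, put $x=x_C$, and let $a'$ be the parent of $a$. Let $\mathcal E$ be the event that $C$ is opened and $a\in A_C$.

The counter $Z$ never decreases, and on $\mathcal E$ it is at most $r_jT$ just after $C$ is opened. So on $\mathcal E$, each ancestor $C_i$ was opened with $u_{C_i}\ge j-i$. We also have $\Delta_x(a)\le\Delta_x(a')+r_{j-1}$. By Lemma~\ref{lem:one}(iii) and~\eqref{eq:chain},
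\begin{equation}\label{eq:cand}
\Delta_x(a)\ind_{\mathcal E}\le14r_{j-1}+\eps_0(a')+10\sum_{i<j}G_i(x)\,\ind\{C_i\text{ is opened with }u_{C_i}\ge j-i\}.
\end{equation}
Here $\eps_0(a')$ belongs to the tournament of $C_{j-1}$, and is zero if that average does not exist. Each indicator on the right is determined when $C_i$ is opened. By~\eqref{eq:excess} and Lemma~\ref{lem:one}(i), the right side has $L^k$ norm at most
\[
15r_{j-1}+40\sum_{i<j}r_i3^{-(j-i)}=30r_j+40r_j\sum_{i<j}(2/3)^{j-i}\lesssim r_j.
\]
Thus $\Pb(\mathcal E)\lesssim w_C(a)^{-k}$. Group the pairs by the value of $l$ with $2^{l-1}\le w_C(a)<2^l$. By~\eqref{eq:count}, the expectation in the lemma is at most a constant times $r_j^{-d}\sum_{l\ge1}2^{l(n+\gamma-k)}$. Finally, $n+\gamma-k=-1$.
\end{proof}

Put $H_j=\sum_{C\in\Op_j}|A_C|$. The opening rule gives $H_j\le r_j^2T$, and Lemma~\ref{lem:count} gives $\E H_j\lesssim r_j^{-d}$. The final value $Z_T=\sum_jH_j/r_j$ of the counter therefore satisfies
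\begin{equation}\label{eq:ledger}
\E Z_T\lesssim\sum_{j\ge0}\min\{r_j^{-d-1},r_jT\}\lesssim\rho T.
\end{equation}

\subsection{Exploration rounds}
Fix a level $j$. Write $r=r_j$ and $\tau=(\rho/r)^{d+2}$, so that $r^{-d}=\tau r^2T$. For $C\in\Op_j$, let $h_C$ be the number of candidates in the level-$j$ cells opened up to and including $C$. Just after $C$ is opened, $h_C/r\le Z\le rT$. Hence
\[
u_C^2\le\bigl(1+\log_2(r^2T/h_C)\bigr)^2\lesssim(r^2T/h_C)^{1/3}.
\]
Comparing a sum with an integral, and then using Jensen's inequality, we obtain
\[
\E\sum_{C\in\Op_j}|A_C|u_C^2\lesssim\E\int_0^{H_j}\Bigl(\frac{r^2T}h\Bigr)^{1/3}dh\lesssim(r^2T)^{1/3}(\E H_j)^{2/3}\lesssim r^2T\min\{1,\tau\}^{2/3}.
\]
Now apply Lemma~\ref{lem:one}(v), H\"older's inequality with $\gamma/(\gamma-1)\le2$, and Lemma~\ref{lem:count}. Up to a constant, the expected regret of the level-$j$ exploration rounds is at most
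\[
\frac1r\,\E\sum_{C\in\Op_j}\sum_{a\in A_C}u_Cw_C(a)\lesssim rT\,\min\{1,\tau\}^{\frac23(1-\frac1\gamma)}\,\tau^{\frac1\gamma}.
\]
For $r\ge\rho$, the right side is at most $rT\tau^{2/3}\le\rho T(\rho/r)^{1/3}$. For $r<\rho$, it equals $rT\tau^{1/\gamma}\le\rho T(r/\rho)^{1/\gamma}$, because $d+2\le\gamma-1$. Both bounds are geometric in $j$. The exploration rounds therefore contribute $O(\rho T)$ in total.

\subsection{Fallback rounds}
Consider a fallback round $t$ in a cell of level $j$. By Lemma~\ref{lem:one}(ii) for the parent, inequality~\eqref{eq:chain} and Assumption~\ref{ass:lip},
\begin{equation}\label{eq:fallback}
\Delta(y_t,x_t)\le18r_j+10\sum_{i<j}G_i(x_t).
\end{equation}
This is trivially true for $j=0$. Every opened cell $C$ of level $i$ satisfies
\begin{equation}\label{eq:ulower}
2^{u_C}\ge r_iT/Z_T.
\end{equation}
The context $x_t$ is fixed in advance, so Lemma~\ref{lem:one}(i) applies to it. Using $3>2^{3/2}$ and~\eqref{eq:ledger},
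\[
\E\sum_{i\ge0}G_i(x_t)\le4\,\E\sum_{i\ge0}r_i\min\Bigl\{1,\Bigl(\frac{Z_T}{r_iT}\Bigr)^{3/2}\Bigr\}\lesssim\frac{\E Z_T}T\lesssim\rho.
\]
So the last term of~\eqref{eq:fallback} contributes $O(\rho T)$ over all rounds.

The root is always opened. If a cell $C$ of level $j$ with parent $C'$ is refused, then $|A_C|/r_j\le2^{q+1}|A_{C'}|/r_{j-1}\le2^{q+1}Z_T$. The refusal therefore implies $r_jT\le(1+2^{q+1})Z_T$. By~\eqref{eq:ledger}, the terms $18r_j$ from refused cells also contribute $O(\rho T)$.

The other fallback rounds occur in opened cells that are waiting for feedback. Let $V_j$ be the number of these \emph{waiting rounds} at level $j$. We have shown that
\begin{equation}\label{eq:decomp}
\E R(T)\lesssim\rho T+\Phi,\qquad\Phi:=\sum_{j\ge0}r_j\,\E V_j.
\end{equation}

\subsection{Waiting rounds}
If the last request of a test is played in round $t$, the test is complete by round $t+W$. Hence $V_j\le W\sum_{C\in\Op_j}(I_C+1)$, where $I_C$ is the value of $I$ in the cell $C$.

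Put $\zeta=Z_T/(\rho T)$, so that $\E\zeta\lesssim1$. By~\eqref{eq:ulower}, $r_j/\rho\le2^{u_C}\zeta$ for $C\in\Op_j$. Then~\eqref{eq:logstar} gives $\ls(r_j/\rho)\le2+\ls u_C+\zeta$. Moreover $|A_C|\le\min\{2^{jq},T\}$, and by~\eqref{eq:dims} there are $O(r_j^{-p})$ context cells of level $j$. Lemma~\ref{lem:one}(iv) now yields
\begin{equation}\label{eq:wait}
\E V_j\lesssim Wr_j^{-p}\lambda_j,\qquad\lambda_j:=1+\bigl(\ls\min\{2^{jq},T\}-\ls(r_j/\rho)\bigr)_+.
\end{equation}
The same part of the lemma gives $I_C\lesssim|A_C|$, and so
\begin{equation}\label{eq:wait2}
\E V_j\lesssim W\,\E H_j\lesssim Wr_j^{-d}.
\end{equation}
Since $\sum_jV_j\le T$, for every $s\ge0$ we have $\Phi\le sT+\sum_{j:r_j>s}r_j\E V_j$.

\emph{Case $p<1$.} Take $s=0$. As $\lambda_j\lesssim1+j$, we get $\Phi\lesssim W\sum_j(1+j)2^{-j(1-p)}\lesssim W$.

\emph{Case $p=1$.} Take $s=\max\{\rho,W/T\}$, and let $J\le1+\log_2(T/W)$ be the number of levels with $r_j>s$. For $j<J$ we have $r_j/\rho\ge2^{J-1-j}$. If $J-1-j\ge\sqrt J$, then $\lambda_j\le1+(\ls(Jq)-\ls\sqrt J)_+=O(1)$. There are at most $\sqrt J+1$ other levels $j<J$, and each has $\lambda_j\le2+\ls(Jq)\lesssim\sqrt J$. Thus $\sum_{j<J}\lambda_j\lesssim J$, and $\Phi\lesssim\rho T+W\log(eT/W)$.

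\emph{Case $p>1$.} Take $s=(LW/T)^{1/p}$ and let $r_j>s$. If $d>p$, then $r_j/\rho\ge(W/W_0)^{1/p}$ gives $\ls(r_j/\rho)\ge\ls(W/W_0)-O(1)$, so $\lambda_j\lesssim L$. If $d=p$, we use~\eqref{eq:wait2} in place of~\eqref{eq:wait}. In both cases $\E V_j\lesssim LWr_j^{-p}$, and therefore
\[
\Phi\lesssim sT+LWs^{1-p}=2(LW)^{1/p}T^{1-1/p}.
\]
Together with~\eqref{eq:decomp}, this proves Theorem~\ref{thm:upper}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
It suffices to prove the two terms separately. Each time, we fix a context sequence and bound the regret averaged over a random instance. Contexts that we leave unspecified are arbitrary. The first condition in~\eqref{eq:dims} holds as soon as $c\ge2^p$.

\subsection{Instances with hidden peaks}
Put $\alpha=d-p\in[0,q]$. We need a compact set $\Gamma\subset[0,1]^q$ with $N_s(\Gamma)\ge2$ and $N_s(\Gamma)\asymp s^{-\alpha}$ for $s\in(0,1]$. For $\alpha=0$, take two opposite corners of the cube. For $\alpha>0$, let $\beta=2^{-q/\alpha}\le1/2$, and take the $q$-fold product of the self-similar set generated by $v\mapsto\beta v$ and $v\mapsto1-\beta+\beta v$. Its $i$th generation consists of $\beta^{-i\alpha}$ cubes of side $\beta^i$. Their lower corners lie in $\Gamma$ and are $\beta^i$-separated, so $\Gamma$ has the required packing numbers.

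Let $s\in(0,1]$, and let $M,h\ge1$ be integers with $M\le s^{-p}$ and $Mh\le T$. Choose $s$-separated contexts $x^1,\dots,x^M$ and $s$-separated bids $y^1,\dots,y^K\in\Gamma$, where $K=N_s(\Gamma)$. For $\theta$ uniform on $\{1,\dots,K\}^M$, define
\[
\mu_\theta(y,x)=\mu_0(y)+\frac18\max_{i\le M}\Bigl(\frac s2-\|(y,x)-(y^{\theta_i},x^i)\|\Bigr)_+,\qquad\mu_0(y)=\frac12-\frac14\dist(y,\Gamma).
\]
This function is $1$-Lipschitz, with values in $[1/4,9/16]$. Moving $y$ to a nearest point of $\Gamma$ shows that $\Delta(y,x)\ge\dist(y,\Gamma)/8$. So $\{\Delta\le10r\}\subset\{y:\dist(y,\Gamma)\le80r\}\times\X$, and this set has packing number $O(r^{-\alpha-p})$. Thus~\eqref{eq:dims} holds with a multiplier that depends only on $p,q,d$.

The context sequence consists of $M$ blocks, where block $i$ repeats $x^i$ for $h$ rounds. In block $i$, the mean reward differs from $\mu_0$ only on the open ball of radius $s/2$ around $y^{\theta_i}$, and by at most $s/16$. Every bid outside this ball has regret at least $s/16$. The $K$ possible balls are disjoint.

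Fix a block $i$. Condition on the algorithm's random seed and on all rewards generated before the block, which are independent of $\theta_i$. Let $\Pb_\kappa$ be the law of the block when $\theta_i=\kappa$, and let $\Pb_0$ be its law under $\mu_0$. Let $n_\kappa$ count the bids of the block in the ball around $y^\kappa$, so that $\sum_\kappa n_\kappa\le h$. If we always have
\begin{equation}\label{eq:miss}
\frac1K\sum_{\kappa=1}^K\E_\kappa n_\kappa\le\frac34h,
\end{equation}
then the average regret is at least $sMh/64$.

Between two Bernoulli laws whose means lie in $[1/4,9/16]$ and differ by at most $s/16$, the $\chi^2$ divergence is at most $\frac{16}3(s/16)^2=s^2/48$. The same bound then holds for the Kullback--Leibler divergence.

\subsection{The statistical term}
This step is the standard argument of~\cite{auer,slivkins}. Take $s=\rho$, $M=\lfloor\rho^{-p}\rfloor$ and $h=\lfloor\min\{T/M,K/s^2\}\rfloor$. Then $Mh\gtrsim\min\{T,\rho^{-d-2}\}=T$. The chain rule and Pinsker's inequality give $\E_\kappa n_\kappa\le\E_0n_\kappa+h\sqrt{s^2\E_0n_\kappa/96}$. By concavity, the left side of~\eqref{eq:miss} is at most $h/2+h/\sqrt{96}\le3h/4$. Hence the regret is $\gtrsim\rho T$.

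\subsection{The delay term for $p\ge2$}
For an integer $B\ge1$ with $BW\le T$, take
\[
h=BW,\qquad M=\lfloor T/h\rfloor,\qquad s=(h/T)^{1/p}.
\]
Each block consists of $B$ whole batches, and~\eqref{eq:miss} implies regret $\gtrsim(BW)^{1/p}T^{1-1/p}$. For $B=1$, the bids of a block do not depend on its rewards, so~\eqref{eq:miss} holds because $K\ge2$. For larger $B$ we use the following lemma. It is a regret counterpart of the round lower bound in~\cite{agarwal}, and we prove it by a second-moment argument.

\begin{lemma}\label{lem:tower}
Let $\omega=\max\{2,4B^2hs^2/K\}$. If $\ls\omega+2B<\ls(hs^2/2)$, then~\eqref{eq:miss} holds.
\end{lemma}

\begin{proof}
Put $v_0=0$ and $v_{l+1}=\omega e^{v_l}$. For $l\ge1$ we have $v_l\ge\omega\ge2$, and so $v_{l+1}\le v_le^{v_l}\le2^{2^{v_l}}$. Thus $\ls v_B\le\ls\omega+2B$, and the hypothesis gives $v_B<hs^2/2$.

Let $n_{\kappa,l}$ count the bids in the ball around $y^\kappa$ during the first $l$ batches of the block. Let $\Lambda_{\kappa,l}$ be the likelihood ratio of $\Pb_\kappa$ to $\Pb_0$ on these batches. Under $\Pb_0$, the likelihood ratio of one reward has conditional second moment at most $1+s^2/48\le e^{s^2}$ if the bid is in the ball. Otherwise the ratio equals $1$. By successive conditioning,
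\[
\E_0\bigl[\Lambda_{\kappa,l}^2\exp(-s^2n_{\kappa,l})\bigr]\le1.
\]
For $0\le l<B$, consider the event
\[
\mathcal E_{\kappa,l}=\{s^2n_{\kappa,l}\le v_l,\ s^2n_{\kappa,l+1}>v_{l+1}\}.
\]
The bids of batch $l+1$ are determined by the rewards of the first $l$ batches, and hence so is this event. The Cauchy--Schwarz inequality gives
\[
\Pb_\kappa(\mathcal E_{\kappa,l})=\E_0[\Lambda_{\kappa,l}\ind_{\mathcal E_{\kappa,l}}]\le\sqrt{e^{v_l}\,\Pb_0(\mathcal E_{\kappa,l})}.
\]
Since $\sum_\kappa n_\kappa\le h$, we have $\sum_\kappa\Pb_0(\mathcal E_{\kappa,l})\le hs^2/v_{l+1}$. By concavity,
\[
\frac1K\sum_\kappa\Pb_\kappa(\mathcal E_{\kappa,l})\le\sqrt{\frac{hs^2}{K\omega}}\le\frac1{2B}.
\]
If $n_\kappa>h/2$, then $s^2n_{\kappa,B}>v_B$. As $n_{\kappa,0}=v_0=0$, one of the $B$ events $\mathcal E_{\kappa,l}$ then occurs. Thus $K^{-1}\sum_\kappa\Pb_\kappa(n_\kappa>h/2)\le1/2$, which implies~\eqref{eq:miss}.
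\end{proof}

Put $w=W/W_0$, and let $L_0\ge4$ be a large constant depending on $p,q,d$. If $L\le L_0$, the choice $B=1$ already gives regret $\gtrsim\Psi$. If $Lw\le1$, then $\Psi\le\rho T$ and the statistical term suffices. So assume $L>L_0$ and $Lw>1$. Then $\alpha>0$ and $\ls T>L_0-1$. Also $w\le\log_2T$, since otherwise $L\le2$.

Take $B=\lfloor L/4\rfloor\ge L/8$. Then $1/8\le Bw\le(\log_2T)^2$. In particular, $BW=Bw\rho^pT\le T$ if $L_0$ is large. Since $s=(Bw)^{1/p}\rho$,
\[
hs^2=(Bw)^{1+2/p}\rho^{-\alpha}\gtrsim T^{\alpha/(d+2)},\qquad hs^2/K\asymp(Bw)^{1+(2+\alpha)/p}.
\]
By~\eqref{eq:logstar}, it follows that $\ls(hs^2/2)\ge\ls T-O(1)$, whereas
\[
\ls\omega+2B\le\ls w+3B+O(1)\le\ls T-L/4+O(1).
\]
The constants here do not depend on $L_0$. For $L_0$ large, Lemma~\ref{lem:tower} therefore applies, and the regret is $\gtrsim(BW)^{1/p}T^{1-1/p}\gtrsim\Psi$.

\subsection{The delay term for $p=1$}
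Peaks of a single scale give only $\Omega(W)$. We build an instance that costs $\Omega(W)$ at every scale, and in which the feedback from coarse scales reveals nothing about finer ones.

Let $J\ge1$ be the largest integer with $(4^J-1)/3\le T/W$. Then $J\gtrsim\log(eT/W)$. The intervals of level $j$ are the sets $[i4^{-j},(i+1)4^{-j}]\subset[0,1]$ with $i$ an integer. Each interval $U$ has four children, and $\midd(U)$ is the union of the middle two. Give each interval of level below $J$ an independent uniform sign $\xi_U$. On $\mathcal D=[0,1]\setminus4^{-J}\mathbb Z$, define the step function
\[
\phi(x)=\frac12+\frac14\sum_{U:\,x\in\midd(U)}\xi_U|U|\ \in[1/6,5/6].
\]
With $\mathbf e$ the first unit vector of $\mathbb R^q$, set
\[
g(y,x)=\inf_{x'\in\mathcal D}\bigl\{2|x-x'|+\|y-\phi(x')\mathbf e\|\bigr\},\qquad\mu=\frac34-\frac g4.
\]
Then $0\le g\le1$ and $\mu$ is $1$-Lipschitz. Taking $y$ to be a one-sided limit of $\phi\,\mathbf e$ at $x$ shows that $\min_yg(y,x)=0$. Hence $\Delta=g/4$.

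For an interval $Q$ of level at most $J$, let
\[
\phi_Q=\frac12+\frac14\sum_{U:\,Q\subset\midd(U)}\xi_U|U|.
\]
This number depends only on the signs of the strict ancestors of $Q$. Let $x'\in Q\cap\mathcal D$. Every $U\subset Q$ with $x'\in\midd(U)$ has $|U|\le4\dist(x',\partial Q)$, and there is at most one such $U$ per level. Summing a geometric series gives
\begin{equation}\label{eq:tail}
|\phi(x')-\phi_Q|\le\tfrac43\dist(x',\partial Q).
\end{equation}

First, \eqref{eq:tail} shows that $\phi$ oscillates by at most $2|Q|$ on $Q\cap\mathcal D$. The same is trivially true at levels above $J$. So for every $r\in(0,1]$, the graph $\{(\phi(x')\mathbf e,x'):x'\in\mathcal D\}$ is covered by $O(1/r)$ balls of radius $r$. The set $\{\Delta\le10r\}$ lies within distance $40r$ of this graph. Its packing number is therefore $O(1/r)$, uniformly in $J$, and~\eqref{eq:dims} holds for every $d\ge1$.

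Second, if $x$ is not in the interior of $Q$, then
\begin{equation}\label{eq:local}
\inf_{x'\in Q\cap\mathcal D}\bigl\{2|x-x'|+\|y-\phi(x')\mathbf e\|\bigr\}=2\dist(x,Q)+\|y-\phi_Q\mathbf e\|.
\end{equation}
The inequality ``$\ge$'' follows from~\eqref{eq:tail} and $|x-x'|\ge\dist(x,Q)+\dist(x',\partial Q)$. For ``$\le$'', let $x'$ tend to the endpoint of $Q$ nearest to $x$.

Now let $x_U$ be the midpoint of an interval $U$ of level below $J$. The unit interval is the union of the children of $U$, the siblings of $U$, and the siblings of the ancestors of $U$. None of these intervals has $x_U$ in its interior, so~\eqref{eq:local} applies to each. Hence $g(\cdot,x_U)$ depends only on the signs of $U$ and its ancestors. The two middle children of $U$ have $\phi_Q=\phi_U+\xi_U|U|/4$, and all the other intervals in the list are at distance at least $|U|/4$ from $x_U$. Therefore
\[
g(y,x_U)\ge\min\Bigl\{\frac{|U|}2,\ \Bigl\|y-\Bigl(\phi_U+\frac{\xi_U|U|}4\Bigr)\mathbf e\Bigr\|\Bigr\}.
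\]
For each $y$, the right side is at least $|U|/4$ for at least one value of $\xi_U$.

Present each $x_U$ for one batch, in order of increasing level. This uses $(4^J-1)/3\le T/W$ batches. The mean rewards in the batches before that of $U$ do not depend on $\xi_U$. So $\xi_U$ is uniform given the other signs and the bids in the batch of $U$. That batch therefore has expected regret at least $W|U|/32$. Each level contributes $W/32$, and the total is $JW/32\gtrsim W\log(eT/W)$. This proves Theorem~\ref{thm:lower}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:variants}}\label{app:variants}
(a) Inequality~\eqref{eq:decomp} holds given the contexts, and hence also after averaging over them. By Lemma~\ref{lem:one}(iv), a cell $C$ of level $j$ runs $O(1+j)$ tests. The round in which the last request of a given test is played is a stopping time. The expected number of contexts in $C$ during the next $W-1$ rounds is therefore at most $W\,\Pb(x_1\in C)$. Summing over tests and cells gives $\E V_j\lesssim(1+j)W$, so $\Phi\lesssim W$.

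(b) At most $T$ averages receive a play during the $T$ rounds. Number them in the order of their first plays. Inequality~\eqref{eq:azuma} is a martingale bound. It holds for adaptive contexts, given the history just before the first reward of the average is drawn. So each of these averages has positive excess with probability at most $2e^{-2ku}\le\delta/T$. With probability at least $1-\delta$, all their excesses vanish. We work on this event, on which $G_C(x)=0$ for every finished cell $C$ and all $x\in C$ simultaneously.

Parts (ii) and (iii) of Lemma~\ref{lem:one} hold pathwise for every $x$. As in~\eqref{eq:cand}, each candidate $a$ of a level-$j$ cell $C$ satisfies $\Delta_x(a)\le28r_j$ for all $x\in C$. With~\eqref{eq:fallback}, this shows that every round at level $j$ has regret $O(r_j)$. With~\eqref{eq:count}, it shows that $H_j\lesssim r_j^{-d}$. By Lemma~\ref{lem:one}(v), level $j$ has $O(ur_j^{-d-2})$ exploration rounds. Splitting the levels at the scale $(u/T)^{1/(d+2)}$ bounds their total regret by $O(T^{(d+1)/(d+2)}u^{1/(d+2)})$.

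A finished cell has at most $T$ candidates, so every opened cell has at most $2^qT$. Since $u\ge\log T$, Lemma~\ref{lem:one}(iv) gives $I_C=O(1)$. Hence $V_j\lesssim Wr_j^{-p}$. The three cases at the end of Appendix~\ref{app:upper}, with $\lambda_j$ and $L$ replaced by $1$, bound the regret of the waiting rounds by $O(\rho T+\Psi_1)$. No cell is refused, so there are no other rounds.\hfill$\square$

\end{document}
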